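\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\title{Efficiency analysis of weighting methods\\ defined by balance equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Efficiency (Pareto optimality) is studied as a property of weighting methods for pairwise comparison matrices. Many standard methods, including the eigenvector method, choose the weights so that an increasing function of an item's approximation errors has the same value for every item. We determine which of these methods give an efficient weight vector for every matrix, assuming neither additivity nor differentiability. Such a method is efficient if and only if its equations are equivalent to a conservation law: each comparison carries a flow, and the net flow at each item is zero. For methods that depend on the relative errors only, we also find the criterion for each fixed size; it is different for three, for four, and for at least five items. Finally, efficiency and two axioms that the eigenvector method satisfies are shown to characterize the methods that minimize a sum of even, strictly convex, differentiable losses of the logarithmic errors.
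\end{abstract}

\section{Introduction}

In multi-attribute decision making, the weights of $n\ge 3$ items are often derived from judgments on their ratios. The judgments form a pairwise comparison matrix (PCM), that is, a positive matrix $\A=[a_{ij}]$ with $a_{ji}=1/a_{ij}$. It is consistent if $a_{ij}=w_i/w_j$ for some positive vector $\w$. A weighting method assigns to every PCM a positive vector $\w$, determined up to a scalar factor, whose ratios approximate the entries. The best known one is the eigenvector method \cite{Saaty}, which solves $\A\w=\lambda_{\max}\w$. It also supplies a measure of inconsistency, since $\lambda_{\max}-n$ is nonnegative and vanishes only for consistent matrices.

\begin{definition}
A positive vector $\w'$ \emph{dominates} a positive vector $\w$ if $|a_{ij}-w'_i/w'_j|\le|a_{ij}-w_i/w_j|$ for all $i,j$, and at least one of these inequalities is strict. The vector $\w$ is \emph{efficient} for $\A$ if nothing dominates it.
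\end{definition}

\begin{definition}
The \emph{error matrix} of $(\A,\w)$ is the skew-symmetric matrix $\R=[r_{ij}]$ given by
\[
r_{ij}=\log\frac{a_{ij}w_j}{w_i}.
\]
Its $i$th \emph{row} is $\rr_i=(r_{ij})_{j\ne i}\in\RR^{n-1}$, with the diagonal entry left out. A nonempty proper subset $S$ of the items is a \emph{positive cut} of $\R$ if $r_{ij}>0$ for all $i\in S$, $j\notin S$.
\end{definition}

Blanquero, Carrizosa and Conde proved that $\w$ is efficient exactly when the digraph with arcs $\{i\to j: r_{ij}\le 0\}$ is strongly connected. We use their result in the following form.

\begin{theorem}[{\cite[Corollary 10]{BCC}}]\label{thm:cut}
A weight vector is efficient if and only if its error matrix has no positive cut.
\end{theorem}

The same authors discovered that the principal right eigenvector can be inefficient. The next example belongs to a family found by Boz\'oki \cite{Bozoki}.

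\begin{example}\label{ex:first}
The matrix
\[
\A=\begin{pmatrix}1&2&1/2&1\\ 1/2&1&2&1\\ 2&1/2&1&1\\ 1&1&1&1\end{pmatrix}
\]
has the principal right eigenvector $(1,1,1,z)^\top$ with $z=(\sqrt{73}-5)/4\approx0.886$. The set $\{4\}$ is a positive cut, and $(1,1,1,1)^\top$ dominates the eigenvector. The inconsistency among the first three items makes $\lambda_{\max}>4$. The fourth equation must hold with the same $\lambda_{\max}$, and this forces errors on an item that could be fitted exactly.
\end{example}

Much of the later work fixes the eigenvector method and varies the matrix. \'Abele-Nagy and Boz\'oki \cite{AB} proved efficiency for simple perturbed PCMs, which arise from a consistent PCM by changing one reciprocal pair of entries. Two changed pairs are treated in \cite{ABR}, and some cases of three in \cite{FF,FP}. Furtado and Johnson \cite{FJperron} characterized the inefficient $4\times4$ cases. They also showed that the phenomenon of Example \ref{ex:first} occurs whenever an inconsistent PCM is bordered by its own eigenvector.

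Less is known when the method is varied. Minimizing a strictly monotonic distance gives efficient weights, as observed by Blanquero et al.\ and by Fedrizzi (see \cite[Theorem 1.3]{BF}). Weighted geometric means of the columns are always efficient \cite{FJcolumns}, and so is the geometric mean of the right and the inverse left eigenvector \cite{FJmean}. All of these are sufficient conditions. The axiomatic characterizations in \cite{Barzilai,Csato,Fichtner} each single out one method, and they do not use efficiency. The paper \cite{AB} closes by proposing efficiency as an axiom for weighting methods, which leads to the following problem.

\medskip\noindent
\textbf{Question 1.} Which weighting methods give an efficient weight vector for every PCM? In particular, can the eigenvector method be made efficient by replacing the sums in its equations with some other function?
\medskip

We answer the question for the class of \emph{balance rules}, introduced in Section \ref{sec:rules}. It contains the right and left eigenvector methods, row sums, least squares, logarithmic least squares, the Bradley--Terry and fair bets methods, and many rules that are not sums at all. The main result (Theorem \ref{thm:main}) is that a balance rule is efficient if and only if it is a conservation law, and also if and only if its analogue of $\lambda_{\max}-n$ is always zero. For scale invariant rules this gives a converse of the theorem on distance minimization, up to one real parameter (Corollary \ref{cor:scale}). Section \ref{sec:errors} deals with methods that depend on the errors only. We find the exact criterion for each fixed size (Theorem \ref{thm:size}), and we derive the minimization of a convex loss from efficiency and two further axioms, with no continuity assumption (Theorem \ref{thm:axioms}).

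\section{Balance rules}\label{sec:rules}

The eigenvector equation can be written as
\[
\sum_{j\ne i}\left(e^{r_{ij}}-1\right)=\lambda_{\max}-n,\qquad i=1,\dots,n.
\]
The left side measures how much item $i$ is underrated by $\w$, and the method makes this quantity equal for all items. We keep this principle and allow a general measure. An item is described by its weight $u$ and by a list of pairs $(t,v)$, one for each of its comparisons, where $t$ is the error and $v$ is the weight of the other item. Lists are finite and unordered, and may have repetitions. The function $\sgn$ takes the values $-1,0,1$.

\begin{definition}
A \emph{balance rule} $F$ assigns a real number $F(u;L)$ to every $u>0$ and every list $L$ of pairs $(t,v)$, $t\in\RR$, $v>0$, subject to the following conditions.
\begin{itemize}
\item[(F1)] For fixed weights, $F$ is continuous in the errors and strictly increasing in each of them.
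\item[(F2)] $F(u;\emptyset)=0$, and appending a pair $(0,v)$ to $L$ does not change $\sgn F(u;L)$.
\item[(F3)] For all $t,u,v$ there is a list $Y$ of pairs of the form $(y,u)$ such that $F(u;(t,v),Y)=0$.
\end{itemize}
A positive vector $\w$ is a \emph{solution} for $\A$ if there is a number $\mu$, its \emph{level}, with
\begin{equation}\label{eq:balance}
F\big(w_i;\,((r_{ij},w_j))_{j\ne i}\big)=\mu,\qquad i=1,\dots,n.
\end{equation}
The rule is \emph{efficient} if all solutions for all PCMs of all sizes are efficient.
\end{definition}

Condition (F2) says that an exactly fitted comparison does not affect whether an item is underrated. Condition (F3) says that no single comparison has a veto: it can be offset by suitable comparisons with items of one's own weight. Solutions are not normalized, and their existence and uniqueness are not assumed.

Every sum $F(u;L)=\sum_{(t,v)\in L}g(t,u,v)$ is a balance rule if $g$ is continuous and strictly increasing in $t$ and $g(0,u,v)=0$. Here (F3) holds because the values of $g(\cdot,u,u)$ cover a neighbourhood of zero. Some examples follow, where $\rho=u/v$, and $a=\rho e^t$ is the matrix entry.

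\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ll}
\hline
Solutions & $g$\\
\hline
principal right eigenvector & $a/\rho-1$\\
inverse of the principal left eigenvector & $1-\rho/a$\\
row sums & $a/u-1/v$\\
logarithmic least squares & $\log(a/\rho)$\\
stationary points of least squares & $(a-\rho)\rho-(1/a-1/\rho)/\rho$\\
Zermelo--Bradley--Terry \cite{Zermelo} & $a/(1+a)-\rho/(1+\rho)$\\
fair bets \cite{Daniels} & $(av-u)/(1+a)$\\
\hline
\end{tabular}
\end{center}

A rule that is not a sum is given in Section \ref{sec:example}. Balance rules are related to the monotone implicit forms of Chebotarev and Shamis \cite{CS}, who proved that a scoring method is self-consistent exactly when it is given by a system of monotone equations. Their theorem does not involve efficiency and does not yield an additive form.

\begin{definition}
A \emph{flux} is a real function $\Psi(t,u,v)$ that is continuous and strictly increasing in $t$ and satisfies
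\[
\Psi(0,u,v)=0,\qquad \Psi(t,u,v)=-\Psi(-t,v,u).
\]
A balance rule $F$ is a \emph{conservation law} if there is a flux with
\begin{equation}\label{eq:flux}
\sgn F(u;L)=\sgn\sum_{(t,v)\in L}\Psi(t,u,v)\qquad\text{for all }u,L.
\end{equation}
\end{definition}

The number $\Psi(r_{ij},w_i,w_j)$ can be read as a flow from $i$ to $j$, since it changes sign when $i$ and $j$ are interchanged. In the last four rows of the table, $g$ is a flux.

\section{Efficiency of balance rules}

Call a finite family of real numbers \emph{two-sided} if either all its members are zero, or it has both a positive and a negative member. If all members but two of a two-sided family are known to be zero, then the remaining two, say $p$ and $q$, satisfy $\sgn p=-\sgn q$. Inequalities between vectors are meant coordinatewise, and ``strictly increasing'' refers to each coordinate.

The first lemma shows that the mechanism of Example \ref{ex:first} is the only obstacle to the efficiency of a rule.

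\begin{lemma}\label{lem:zero}
Let $F_1,\dots,F_n:\RR^{n-1}\to\RR$ be continuous and strictly increasing, with $F_i(\zero)=0$. The following are equivalent.
\begin{itemize}
\item[(i)] No skew-symmetric $\R$ with $F_1(\rr_1)=\dots=F_n(\rr_n)$ has a positive cut.
\item[(ii)] The numbers $F_1(\rr_1),\dots,F_n(\rr_n)$ are two-sided for every skew-symmetric $\R$ that has a zero row.
\end{itemize}
If they fail, then (i) is violated by a matrix whose common value $F_i(\rr_i)$ is nonzero.
\end{lemma}

\begin{proof}
Assume (ii), and let $\R$ have the common value $\mu$ and a positive cut $S$. Let $\R'$ be obtained by replacing the entries outside $S\times S$ with zeros. Its rows outside $S$ are zero, so (ii) gives an $i\in S$ with $F_i(\rr'_i)\ge0$. Hence $\mu=F_i(\rr_i)>F_i(\rr_i')\ge0$. The same argument for the complement of $S$ gives $\mu<0$, a contradiction.

Now let (ii) fail for a matrix $\R$ whose $k$th row is zero. Replacing each $F_i(\x)$ by $-F_i(-\x)$ and $\R$ by $-\R$ if necessary, we may assume that all $F_i(\rr_i)$ are nonnegative and that $F_\ell(\rr_\ell)>0$. All changes below keep the matrix skew-symmetric. Increase $r_{j\ell}$ slightly for every $j\ne k,\ell$. Then $F_i(\rr_i)>0$ for all $i\ne k$. Next put $r_{kj}=\varepsilon>0$ for all $j\ne k$, and let $\mu=F_k(\varepsilon,\dots,\varepsilon)>0$. For small $\varepsilon$,
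\begin{equation}\label{eq:super}
F_i(\rr_i)\ge\mu\qquad\text{for all } i\ne k.
\end{equation}
The skew-symmetric matrices that have this $k$th row and satisfy \eqref{eq:super} form a nonempty closed set. Choose one that minimizes $\sum r_{ij}^2$.

Suppose that $F_i(\rr_i)>\mu$ for some $i\ne k$. As $\mu>0$, some $r_{ij}$ is positive, and $j\ne k$ because $r_{ik}=-\varepsilon$. A small decrease of $r_{ij}$ increases $F_j(\rr_j)$, preserves \eqref{eq:super} and reduces the sum of squares, which is impossible. Therefore all $n$ values equal $\mu>0$, while $\{k\}$ is a positive cut.
\end{proof}

The next lemma produces additivity. On four items, two-sidedness turns out to be an associative law. Associative operations are described by a classical theory \cite{Aczel}, from which we need the following theorem.

\begin{theorem}[Ling \cite{Ling}]\label{thm:ling}
Let $\oplus$ be a continuous, associative, commutative and nondecreasing operation on $[0,\infty]$ with neutral element $0$, such that $a\oplus a>a$ for $0<a<\infty$. Then there is a continuous, strictly increasing $\psi:[0,\infty]\to[0,\infty]$ with $\psi(0)=0$ and $\psi(a\oplus b)=\min\{\psi(a)+\psi(b),\psi(\infty)\}$.
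\end{theorem}

\begin{lemma}\label{lem:add}
Let $m\ge3$, and let $H:\RR^m\to\RR$ be continuous, symmetric and strictly increasing, with $H(\zero)=0$. Suppose that the values of $H$ on the rows of every skew-symmetric matrix of size $m+1$ are two-sided. Then there is an odd, continuous, strictly increasing $\psi:\RR\to\RR$ with
\begin{equation}\label{eq:add}
\sgn H(\x)=\sgn\sum_{j=1}^m\psi(x_j)\qquad\text{for all }\x\in\RR^m.
\end{equation}
Moreover, let $\tilde\psi$ be odd, continuous and strictly increasing, and let $\tilde\psi(a)+\tilde\psi(b)+\tilde\psi(c)=0$ whenever $\psi(a)+\psi(b)+\psi(c)=0$. Then $\tilde\psi$ is a positive multiple of $\psi$.
\end{lemma}

\begin{proof}
Put $h(a,b,c)=H(a,b,c,0,\dots,0)$. By appending zero rows and columns, we see that the values of $h$ on the rows of any $4\times4$ skew-symmetric matrix are two-sided. We apply this to the matrices
\[
\begin{pmatrix}0&a&-a&0\\-a&0&a&0\\a&-a&0&0\\0&0&0&0\end{pmatrix},\;
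\begin{pmatrix}0&a&b&c\\-a&0&-b&-c\\-b&b&0&0\\-c&c&0&0\end{pmatrix},\;
\begin{pmatrix}0&b&-p&a\\-b&0&-c&q\\p&c&0&-z\\-a&-q&z&0\end{pmatrix}.
\]
The first gives $h(a,-a,0)=0$. The second then gives
\begin{equation}\label{eq:odd}
\sgn h(-a,-b,-c)=-\sgn h(a,b,c).
\end{equation}

For finite $a,b\ge0$ define $a\oplus b=\sup\{c\ge0: h(a,b,-c)\ge0\}\in[0,\infty]$, and let $a\oplus b=\infty$ if $a$ or $b$ is infinite. Since $h$ is continuous and strictly increasing,
\begin{equation}\label{eq:oplus}
\sgn h(a,b,-c)=\sgn\big((a\oplus b)-c\big)\qquad\text{for }0\le a,b,c<\infty.
\end{equation}
The operation is commutative and nondecreasing, $a\oplus0=a$, and $a\oplus a>a$ for $0<a<\infty$. By \eqref{eq:oplus}, the sets $\{a\oplus b>c\}$ and $\{a\oplus b<c\}$ are open in $[0,\infty)^2$, so $\oplus$ is continuous there. At the other points continuity follows from $a\oplus b\ge\max\{a,b\}$.

To prove associativity, it suffices to take finite $a,b,c\ge0$. Let $p=a\oplus b$ and $q=b\oplus c$. If $q=\infty$, then $a\oplus q=\infty$ and $p\oplus c\ge b\oplus c=\infty$. The case $p=\infty$ is symmetric. If $p$ and $q$ are finite, then $h$ vanishes on the first two rows of the third matrix, by \eqref{eq:oplus} and \eqref{eq:odd}. Hence for every $z\ge0$,
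\[
\sgn h(p,c,-z)=-\sgn h(-a,-q,z)=\sgn h(a,q,-z).
\]
By \eqref{eq:oplus} this means that $p\oplus c=a\oplus q$.

Take $\psi$ from Theorem \ref{thm:ling}. For finite $c$ we have $\psi(c)<\psi(\infty)$. Thus $\psi(c)$ is finite, and the right side of \eqref{eq:oplus} equals $\sgn(\psi(a)+\psi(b)-\psi(c))$. Extend $\psi$ to an odd function on $\RR$. By symmetry and \eqref{eq:odd}, formula \eqref{eq:add} holds for every $\x$ with at most three nonzero coordinates. (It is trivial if these have the same sign.)

Next let $\x\in\RR^m$ satisfy $\sum_j\psi(x_j)=0$. Order its coordinates so that each nonzero partial sum $\sigma_k=\sum_{j\le k}\psi(x_j)$ is followed by a term of the opposite sign. Then $|\sigma_k|\le\max_j|\psi(x_j)|$, so every $\sigma_k$ is a value of $\psi$. Define a skew-symmetric matrix on the items $0,1,\dots,m$ by
\[
r_{0j}=x_j\quad(1\le j\le m),\qquad r_{j,j+1}=\psi^{-1}(\sigma_j)\quad(1\le j<m),
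\]
with zeros elsewhere above the diagonal. Row $j\ge1$ has at most three nonzero entries, and their $\psi$-values add up to $-\psi(x_j)-\sigma_{j-1}+\sigma_j=0$. So $H$ vanishes on these rows, and two-sidedness gives $H(\x)=0$. For an arbitrary $\x$, choose $c$ with $\sum_j\psi(x_j-c)=0$. Then $H(\x-c\one)=0$, and both sides of \eqref{eq:add} equal $\sgn c$.

Finally, $\eta=\tilde\psi\circ\psi^{-1}$ is continuous and strictly increasing on the interval $\psi(\RR)$, and $\eta(y+z)=\eta(y)+\eta(z)$ whenever $y,z,y+z$ lie in this interval. Hence $\eta$ is linear with a positive slope.
\end{proof}

To handle the dependence on the weights, we allow repeated comparisons. A \emph{node} is a pair $(u;L)$; its weight is $u$ and its value is $F(u;L)$. A finite family of nodes is a \emph{network} if all pairs in its lists can be matched in couples, so that a pair $(t,v)$ of a node of weight $u$ is matched with a pair $(-t,u)$ of a node of weight $v$. The two nodes may coincide.

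\begin{lemma}\label{lem:net}
If a balance rule is efficient, then the values of the nodes of every network are two-sided.
\end{lemma}

\begin{proof}
Number the couples $1,\dots,K$, and replace each node $i$ by $2K+1$ items $(i,p)$ of the same weight, where $p$ is a residue modulo $2K+1$. Suppose that couple $k$ consists of a pair with error $t$ at node $i$ and a pair with error $-t$ at node $j$. For every $p$, let the error of $(i,p)$ against $(j,p+k)$ be $t$, and the reverse error $-t$. The residues $\pm1,\dots,\pm K$ are distinct and nonzero, so no entry is defined twice or lies on the diagonal. Add two further items, and set all remaining errors to zero.

We obtain a weight vector $\w$ of size $n\ge3$ and a skew-symmetric matrix with a zero row. Put $F_i(\x)=F(w_i;((x_j,w_j))_{j\ne i})$. Every skew-symmetric $\R$ is the error matrix of $(\A,\w)$ for the PCM $a_{ij}=e^{r_{ij}}w_i/w_j$. Thus efficiency gives condition (i) of Lemma \ref{lem:zero}, and therefore (ii). By (F2), the value of each item $(i,p)$ has the same sign as the value of node $i$, and the two further items have value zero.
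\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
For a balance rule $F$ the following are equivalent.
\begin{itemize}
\item[(a)] $F$ is efficient.
\item[(b)] Every solution for every PCM has level $\mu=0$.
\item[(c)] $F$ is a conservation law.
\end{itemize}
In this case the flux $\Psi$ is unique up to a positive constant factor, and the solutions are exactly the positive vectors with
\begin{equation}\label{eq:kirchhoff}
\sum_{j\ne i}\Psi(r_{ij},w_i,w_j)=0,\qquad i=1,\dots,n.
\end{equation}
\end{theorem}

\begin{proof}
Assume (c). The left sides of \eqref{eq:kirchhoff} always add up to zero, and at a solution they all have the sign of $\mu$. This proves (b) and the description of the solutions. If (a) fails at a weight vector $\w$, then the last claim of Lemma \ref{lem:zero} yields a PCM for which $\w$ is a solution of nonzero level. So (b) implies (a). It remains to construct the flux from (a) and to prove its uniqueness.

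\smallskip
\emph{Step 1: a scale for each weight.} Call a list of pairs of the form $(y,u)$ a \emph{$u$-list}. By Lemma \ref{lem:net}, the function $H(\x)=F(u;(x_1,u),\dots,(x_m,u))$ satisfies the assumptions of Lemma \ref{lem:add} for every $m\ge3$. By (F2) and the last claim of that lemma, one function $\psi_u$ serves for lists of all lengths. Thus for every $u$-list $Y$,
\[
\sgn F(u;Y)=\sgn\langle Y\rangle,\qquad\text{where }\langle Y\rangle=\sum_{(y,u)\in Y}\psi_u(y).
\]
We call $\langle Y\rangle$ the \emph{total} of $Y$. Every real number is the total of some $u$-list. Each $\psi_u$ may still be multiplied by a positive constant.

\smallskip
\emph{Step 2: links.} A \emph{link} from $u$ to $v$ with error $t\ne0$ consists of two nodes of value zero,
\[
(u;(t,v),Y)\quad\text{and}\quad(v;(-t,u),Y'),
\]
where $Y$ is a $u$-list and $Y'$ is a $v$-list. Links exist for all $t\ne0$, $u$, $v$ by (F3). The pairs $(t,v)$ and $(-t,u)$ are matched with each other, and those in $Y$ and $Y'$ are unmatched. Put $\alpha=-\langle Y\rangle$ and $\beta=\langle Y'\rangle$. By (F1) and (F2), both numbers have the sign of $t$.

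Any finite family of links can be completed to a network. For each weight $u$ that occurs, add one node of weight $u$, the \emph{collector}, which has a pair $(-y,u)$ for each unmatched pair $(y,u)$. The value of a collector has the sign of the total of its list. A link from $u$ to $v$ contributes $\alpha$ to the total of the collector of weight $u$, and $-\beta$ to that of weight $v$. All other nodes have value zero, so by Lemma \ref{lem:net} the totals of the collectors are two-sided.

\smallskip
\emph{Step 3: matching the scales.} Let $u\ne v$. Take $p$ copies of a link from $u$ to $v$ with $\alpha,\beta>0$, and $q$ copies of one with $\alpha',\beta'<0$. Step 2 gives
\[
\sgn(p\alpha+q\alpha')=\sgn(p\beta+q\beta')\qquad\text{for all integers }p,q\ge1,
\]
and hence $\beta/\alpha=\beta'/\alpha'$. Therefore all links from $u$ to $v$ have the same ratio $\kappa(u,v)=\beta/\alpha>0$. For $u=v$ we have $\alpha=\beta=\psi_u(t)$, so $\kappa(u,u)=1$. Reversing a link replaces $(\alpha,\beta)$ by $(-\beta,-\alpha)$, so $\kappa(v,u)=1/\kappa(u,v)$. We claim that
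\begin{equation}\label{eq:cocycle}
\kappa(u,v)\,\kappa(v,z)\,\kappa(z,u)=1\qquad\text{for all }u,v,z>0.
\end{equation}
Only distinct $u,v,z$ need to be considered. Denote the three factors by $\kappa_1,\kappa_2,\kappa_3$. Take $p_1,p_2,p_3$ copies of links from $u$ to $v$, from $v$ to $z$ and from $z$ to $u$, with $\alpha_1,\alpha_2,\alpha_3>0$. With $y_k=p_k\alpha_k$, the totals of the collectors are
\[
y_1-\kappa_3y_3,\qquad y_2-\kappa_1y_1,\qquad y_3-\kappa_2y_2.
\]
If $\kappa_1\kappa_2\kappa_3<1$, all three are positive on a nonempty open cone of positive vectors $(p_1,p_2,p_3)$. If $\kappa_1\kappa_2\kappa_3>1$, all three are negative on such a cone. The cone contains an integer point, which contradicts Step 2. This proves \eqref{eq:cocycle}.

Replace every $\psi_v$ by $\psi_v/\kappa(1,v)$. By \eqref{eq:cocycle}, every link now has $\alpha=\beta$. Since $Y$ and $Y'$ can be chosen independently of each other, this common value depends on $t,u,v$ only. Denote it by $\Psi(t,u,v)$, and put $\Psi(0,u,v)=0$. Reversing a link shows that $\Psi(-t,v,u)=-\Psi(t,u,v)$.

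\smallskip
\emph{Step 4: proof of \eqref{eq:flux}.} For small $y\ne0$ we have
\[
F(u;(1,v),(-y,u))>0>F(u;(-1,v),(-y,u)).
\]
So $F(u;(t,v),(-y,u))=0$ for some $t$, necessarily nonzero, and then $\Psi(t,u,v)=\psi_u(y)$. It follows that, for any $u$ and $v$, every real number is a finite sum of values of $\Psi(\cdot,u,v)$.

Let $L=((t_j,v_j))_j$, and put $c_j=\Psi(t_j,u,v_j)$. By (F2) we may assume that all $t_j\ne0$. Start with the node $(u;L)$. For each $j$, add the second node of a link from $u$ to $v_j$ with error $t_j$, and match its pair $(-t_j,u)$ with the pair $(t_j,v_j)$ of $L$. Also add finitely many links from $v_j$ to $u$ whose $\Psi$-values sum to $c_j$. Complete the network by collectors. The nodes added for $j$ contribute $-c_j+c_j=0$ to the collector of weight $v_j$, and $-c_j$ to the collector of weight $u$. Hence the collector of weight $u$ has total $-\sum_jc_j$, and every node other than this collector and $(u;L)$ has value zero. Lemma \ref{lem:net} gives \eqref{eq:flux}.

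\smallskip
\emph{Step 5: regularity and uniqueness.} Given $c\in\RR$, choose a $u$-list $Y$ of total $-c$. Since $\Psi(\cdot,u,u)=\psi_u$, formula \eqref{eq:flux} gives
\begin{equation}\label{eq:level}
\sgn(\Psi(t,u,v)-c)=\sgn F(u;(t,v),Y)\qquad\text{for all }t,v.
\end{equation}
By (F1), the sets $\{t:\Psi(t,u,v)>c\}$ and $\{t:\Psi(t,u,v)<c\}$ are open, so $\Psi$ is continuous in $t$. The choice $c=\Psi(t_0,u,v)$ shows that $\Psi(t,u,v)>\Psi(t_0,u,v)$ for $t>t_0$. Thus $\Psi$ is a flux.

Let $\tilde\Psi$ be another flux satisfying \eqref{eq:flux}. By Lemma \ref{lem:add}, $\tilde\Psi(\cdot,u,u)=k_u\psi_u$ with $k_u>0$. Applying \eqref{eq:flux} to the first node of a link gives $\tilde\Psi(t,u,v)=k_u\Psi(t,u,v)$. The antisymmetry of the two fluxes then gives $k_u=k_v$.
\end{proof}

The use of many copies of a configuration in Step 3 is familiar from the characterization of scoring rules in voting \cite{Young}. There, an axiom on merging electorates supplies the additivity. Here it comes from efficiency.

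Every rule in the table of Section \ref{sec:rules} is continuous in all its variables, and its sign does not depend on the unit in which the weights are measured. For such rules, a conservation law is a distance minimization up to one parameter.

\begin{corollary}\label{cor:scale}
Let $F$ be an efficient balance rule that is jointly continuous in the errors and the weights, and whose sign is unchanged when all weights are multiplied by the same positive number. Then there are a number $\gamma$ and a loss function $\varphi(x,d)$ such that the solutions are exactly the positive vectors with
\[
\sum_{j\ne i}w_j^{\gamma}\,\frac{\partial\varphi}{\partial d}\Big(\log a_{ij},\log\frac{w_i}{w_j}\Big)=0,\qquad i=1,\dots,n.
\]
Here $\varphi(x,x)=0$, $\varphi(-x,-d)=\varphi(x,d)$, and $\partial\varphi/\partial d$ is continuous and has the sign of $d-x$. If $\gamma=0$, the solutions are the stationary points of the distance $\sum_{i<j}\varphi(\log a_{ij},\log(w_i/w_j))$.
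\end{corollary}

\begin{proof}
For $c>0$, the flux $\Psi(t,cu,cv)$ also satisfies \eqref{eq:flux}. By uniqueness it equals $\chi(c)\Psi(t,u,v)$ with $\chi(c)>0$, and $\chi(cc')=\chi(c)\chi(c')$. By \eqref{eq:level}, $\Psi(t,1,v)$ is continuous in $(t,v)$. The identity $\Psi(1,1,v)=-\chi(v)\Psi(-1,1,1/v)$ shows that $\chi$ is continuous, so $\chi(c)=c^{2\gamma}$ for some $\gamma$. Consequently
\[
\Psi(t,u,v)=(uv)^\gamma\,\theta\big(t,\log(u/v)\big),\qquad \theta(t,d)=e^{\gamma d}\,\Psi(t,1,e^{-d}).
\]
The function $\theta$ is continuous, has the sign of $t$, and satisfies $\theta(-t,-d)=-\theta(t,d)$. Put $\varphi(x,d)=\int_d^x\theta(x-y,y)\,dy$. Then $\partial\varphi/\partial d=-\theta(x-d,d)$, and the claims follow from \eqref{eq:kirchhoff}.
\end{proof}

The fair bets method has $\gamma=1/2$. The other three efficient rules of the table have $\gamma=0$.

\section{Efficiency of methods that depend on the errors only}\label{sec:errors}

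Theorem \ref{thm:main} uses matrices of all sizes. If the rule does not depend on the weights, then each size can be treated separately, and (F2) and (F3) are not needed.

\begin{definition}
An \emph{error rule of size $n$} is a continuous, symmetric, strictly increasing function $F:\RR^{n-1}\to\RR$ with $F(\zero)=0$. A positive vector is a solution for an $n\times n$ PCM if $F(\rr_1)=\dots=F(\rr_n)$. The rule is efficient if all these solutions are efficient.
\end{definition}

This covers every nonlinear eigenvalue problem $M((a_{ij}w_j)_{j\ne i})=\lambda w_i$ in which $M$ is a continuous, symmetric, strictly increasing, homogeneous mean: take $F(\x)=\log M(e^{x_1},\dots,e^{x_{n-1}})$. Every error rule defines a weighting method for its size.

\begin{lemma}\label{lem:exist}
An error rule of size $n$ has exactly one solution, up to a scalar factor, for every $n\times n$ PCM.
\end{lemma}

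\begin{proof}
Suppose that $\w$ and $\w'$ are solutions with common values $\mu$ and $\mu'$, and are not proportional. If $i$ maximizes $w_i'/w_i$, then $\rr'_i\le\rr_i$ and $\rr_i'\ne\rr_i$, so $\mu'<\mu$. A minimizing index gives $\mu'>\mu$, a contradiction.

For existence, write $s_i=\log w_i$ and $C=\max|\log a_{ij}|$, and fix $D>2C(n-1)$. Let $G_i(\mathbf s)=F(\rr_i)-\frac1n\sum_kF(\rr_k)$. By Brouwer's theorem, some $\mathbf s\in[0,D]^n$ is the projection of $\mathbf s+G(\mathbf s)$ onto this cube. Suppose that $G(\mathbf s)\ne\zero$. Then $G_i(\mathbf s)>0>G_j(\mathbf s)$ for some $i,j$, and so $s_i=D$ and $s_j=0$. Hence the items split into sets $T\ni i$ and $S\ni j$ with $s_k-s_\ell>2C$ for all $k\in T$, $\ell\in S$. Row $i$ has $|S|$ entries below $-C$, and all its entries are at most $C$. Row $j$ has $|T|$ entries above $C$, and its other $|S|-1$ entries are at least $-C$. So a permutation of $\rr_j$ exceeds $\rr_i$ in every coordinate, contrary to $F(\rr_i)>F(\rr_j)$.
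\end{proof}

\begin{theorem}\label{thm:size}
Let $F$ be an error rule of size $n$.
\begin{itemize}
\item[(a)] Its solution for a consistent or simple perturbed PCM is efficient. In particular, every error rule of size $3$ is efficient.
\item[(b)] For $n=4$, the rule is efficient if and only if $F(t,-t,0)=0$ for all $t$.
\item[(c)] For $n\ge5$, the rule is efficient if and only if there is an odd, continuous, strictly increasing $\psi$ with
\[
\sgn F(x_1,\dots,x_{n-2},0)=\sgn\sum_{j=1}^{n-2}\psi(x_j)\qquad\text{for all }\x\in\RR^{n-2}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
(a) After a permutation and a diagonal similarity, all entries other than $a_{12}$ and $a_{21}$ equal $1$. The uniqueness in Lemma \ref{lem:exist} gives $w_3=\dots=w_n$. Consider the groups $\{1\}$, $\{2\}$ and $\{3,\dots,n\}$. The errors are zero within a group and constant between two groups, so a positive cut is one group or the complement of one. Suppose that it is one group. Then $F>0$ on the rows of this group. One of the other two groups has a nonpositive error against the remaining one, so $F<0$ on its rows, a contradiction. The case of a complement follows by reversing the signs. Finally, a $3\times3$ PCM is consistent after the choice $a_{12}=a_{13}a_{32}$.

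(b) We check condition (ii) of Lemma \ref{lem:zero}. Let the fourth row be zero, and let $r_{12}=a$, $r_{23}=b$, $r_{31}=c$. The other three values are $F(a,-c,0)$, $F(b,-a,0)$ and $F(c,-b,0)$. The case $a=b=c$ proves necessity. If the condition holds, these values have the signs of $a-c$, $b-a$ and $c-b$, whose sum is zero.

(c) Condition (ii) of Lemma \ref{lem:zero} is exactly the two-sidedness assumption of Lemma \ref{lem:add} for $H(\x)=F(\x,0)$ and $m=n-2$. This proves necessity. Sufficiency follows from $\sum_{i,j}\psi(r_{ij})=0$.
\end{proof}

Part (a) shows that the theorem of \cite{AB} needs only the symmetry and the monotonicity of the eigenvector equations.

We now start from an arbitrary weighting method $f$, defined for PCMs of all sizes $n\ge3$. No equations are given, and no continuity is assumed. Consider three axioms.

\begin{itemize}
\item[(E)] \emph{Efficiency.} The vector $f(\A)$ is efficient for every $\A$.
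\item[(B)] \emph{Balance.} For each $n$ there is a preorder on $\RR^{n-1}$ with the following properties: a vector is equivalent to its permutations; $\x$ is strictly above $\y$ whenever $\x\ge\y$ and $\x\ne\y$; and for each $n\times n$ PCM $\A$, the rows of the error matrix of $(\A,f(\A))$ are equivalent to each other.
\item[(N)] \emph{Neutral extension.} Let $\w=f(\A)$, in any normalization, and let $\A^+$ be obtained by adding an item with $a_{i,n+1}=w_i$ for $i\le n$. Then the first $n$ coordinates of $f(\A^+)$ are proportional to $\w$.
\end{itemize}

Axiom (B) is an ordinal form of \eqref{eq:balance}: by some monotone standard, all items are underrated equally. Axiom (N) says that new judgments that fully agree with the present ratios do not change them. The eigenvector method satisfies both. For (B), order the vectors by $\sum_je^{x_j}$. For (N), the principal eigenvector of $\A^+$ is $(\w,z)$, where $z$ is the positive root of $z(\lambda_{\max}(\A)+z)=n+z$.

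\begin{theorem}\label{thm:axioms}
A weighting method $f$ satisfies (E), (B) and (N) if and only if there is an even, strictly convex, differentiable $\varphi:\RR\to\RR$ such that, for every PCM $\A$, the vector $f(\A)$ minimizes
\begin{equation}\label{eq:loss}
\sum_{i<j}\varphi\Big(\log a_{ij}-\log\frac{w_i}{w_j}\Big).
\end{equation}
\end{theorem}

\begin{proof}
For such a $\varphi$, the derivative $\psi=\varphi'$ is odd, continuous and strictly increasing. As a function of $(\log w_i)_i$, the sum \eqref{eq:loss} is strictly convex and coercive on the hyperplane $\sum_i\log w_i=0$. Its minimizer is therefore unique up to a scalar factor, and is characterized by
\begin{equation}\label{eq:foc}
\sum_{j\ne i}\psi(r_{ij})=0,\qquad i=1,\dots,n.
\end{equation}
Now (E) follows from Theorem \ref{thm:main}, (B) holds for the ordering by $\sum_j\psi(x_j)$, and (N) holds because $(\w,1)$ satisfies \eqref{eq:foc} for $\A^+$.

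Conversely, assume the three axioms. Let $Z_n\subset\RR^{n-1}$ consist of the rows of the error matrices of $(\A,f(\A))$ for all $n\times n$ PCMs $\A$, together with their permutations.

\smallskip
\emph{Step 1: distinct elements of $Z_n$ are incomparable.} By (N), $f(\A^+)=(\w,z)$ for some $z>0$. All errors of the new item equal $-\log z$, so (E) and Theorem \ref{thm:cut} force $z=1$. Hence $\zero\in Z_{n+1}$, and
\begin{equation}\label{eq:pad}
\x\in Z_n\quad\Longrightarrow\quad(\x,0)\in Z_{n+1}.
\end{equation}
Moreover, by (B), $(\x,0)$ is equivalent to $\zero$ for every $\x\in Z_n$. The strict monotonicity of the preorder now gives
\begin{equation}\label{eq:antichain}
\x,\y\in Z_n,\ \ \x\ge\y\quad\Longrightarrow\quad\x=\y.
\end{equation}

\smallskip
\emph{Step 2: a comparison principle.} Suppose that each row of the error matrix of $(\A,\w)$ is at least as large as some element of $Z_n$. We claim that $\w$ is proportional to $\w'=f(\A)$. Let $i$ minimize $w_i'/w_i$. Then $\rr'_i\ge\rr_i\ge\y$ for some $\y\in Z_n$. By \eqref{eq:antichain}, $\rr'_i=\rr_i$, which proves the claim. The same holds with the inequalities reversed.

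\smallskip
\emph{Step 3: construction of a continuous function.} Let $m\ge3$ and $\x\in\RR^m$, and let $\mathbf C$ be the circulant matrix with first row $\x$. Let $\A$ be the entrywise exponential of
\[
\begin{pmatrix}\zero&\mathbf C\\-\mathbf C^\top&\zero\end{pmatrix}.
\]
This PCM is invariant under the simultaneous cyclic shift of its two halves. So the shifted copy of $f(\A)$ has all its error rows in $Z_{2m}$, and by Step 2 it is proportional to $f(\A)$. The two vectors have the same coordinate sum, so they are equal. Thus $f(\A)$ is constant on each half, and its first error row shows that
\[
(\x-c\one,\,0,\dots,0)\in Z_{2m}\qquad\text{for some }c\in\RR.
\]
By \eqref{eq:antichain} this $c$ is unique; denote it by $H_m(\x)$. The function $H_m$ is symmetric, $H_m(\zero)=0$, and $H_m(\x+c\one)=H_m(\x)+c$. It is strictly increasing, because $\x\ge\y$, $\x\ne\y$ and $H_m(\x)\le H_m(\y)$ would contradict \eqref{eq:antichain}. The last two properties give $|H_m(\x)-H_m(\y)|\le\max_j|x_j-y_j|$, so $H_m$ is continuous.

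\smallskip
\emph{Step 4: additivity.} Let $\R$ be skew-symmetric of size $m+1$, with $H_m(\rr_i)\ge0$ for all $i$. Extend it by zeros to size $2m$. The extended matrix is the error matrix of its own entrywise exponential and the vector $\one$. Each of its rows is at least as large as an element of $Z_{2m}$. By Step 2 its rows belong to $Z_{2m}$, so $H_m(\rr_i)=0$ for all $i$. The same conclusion holds if all $H_m(\rr_i)\le0$. Hence Lemma \ref{lem:add} applies to $H_m$ and gives a function $\psi_m$.

By \eqref{eq:pad}, $H_3(a,b,c)=0$ implies $H_m(a,b,c,0,\dots,0)=0$. So every $\psi_m$ is a positive multiple of $\psi=\psi_3$, by the last claim of Lemma \ref{lem:add}. If $\x\in Z_n$, then \eqref{eq:pad} gives $H_n(\x,0)=0$, that is, $\sum_j\psi(x_j)=0$. Therefore $f(\A)$ satisfies \eqref{eq:foc}, and it minimizes \eqref{eq:loss} for $\varphi(t)=\int_0^t\psi(y)\,dy$.
\end{proof}

\begin{remark}
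The axioms are independent. The eigenvector method violates only (E). Taking the first column of $\A$ violates only (B): for an inconsistent $3\times3$ matrix, the first two error rows are $(0,0)$ and $(0,t)$ with $t\ne0$. Using $\varphi(t)=t^2$ for $n\le4$ and $\varphi(t)=t^4$ for $n\ge5$ violates only (N): here $(2,-1,-1)\in Z_4$ but $(2,-1,-1,0)\notin Z_5$, contrary to \eqref{eq:pad}.
\end{remark}

The survey \cite{BC} lists inefficiency, right-left asymmetry and non-monotonicity as separate weaknesses of the eigenvector method. Under (B) and (N), a method that is free of the first is free of the other two.

\begin{corollary}\label{cor:further}
Let $f$ satisfy (E), (B) and (N).
\begin{itemize}
\item[(a)] The vector $f(\A^\top)$ is the entrywise reciprocal of $f(\A)$.
\item[(b)] If $a_{ij}$ is increased, and $a_{ji}$ decreased accordingly, then no ratio $w_i/w_k$ decreases.
\item[(c)] The values of $f$ on the simple perturbed PCMs of all sizes determine $\varphi$ up to a positive factor and an additive constant. Hence they determine $f$.
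\end{itemize}
\end{corollary}

\begin{proof}
(a) The equations \eqref{eq:foc} are preserved when $\R$ is replaced by $-\R$.

(b) Let $\w'$ be the new weight vector, and suppose that $k\ne i$ maximizes $w'_k/w_k$. No entry in row $k$ of $\A$ has increased, so $\rr'_k\le\rr_k$. By \eqref{eq:foc} the two rows are equal. Then $r'_{ki}=r_{ki}$ gives $w_i'/w_i\ge w'_k/w_k$. So $i$ is a maximizer in every case.

(c) Let $t>0$ and $k=n-2\ge1$, and define $y>0$ by $\psi(t)=k\psi(y)$. Consider the PCM with $a_{12}=e^{t+2y}$ and all other entries above the diagonal equal to $1$. The vector $(e^y,e^{-y},1,\dots,1)^\top$ satisfies \eqref{eq:foc}, and its first error row is $(t,-y,\dots,-y)$. If a loss with derivative $\tilde\psi$ gives the same weights, then $\tilde\psi(t)=k\tilde\psi(y)$. Thus $\eta=\tilde\psi\circ\psi^{-1}$ satisfies $\eta(z/k)=\eta(z)/k$ for all positive $z\in\psi(\RR)$ and all $k\ge1$. So $\eta(z)/z$ has the same value at any two such points with a rational ratio, and by continuity it is constant.
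\end{proof}

\section{A numerical example}\label{sec:example}

\begin{example}
Replace the $i$th sum of the eigenvector equation by the geometric mean of $a_{i1}w_1,\dots,a_{in}w_n$, in which the largest and the smallest term are counted twice. This gives the balance rule
\[
F(\x)=\sum_jx_j+\max\{0,x_1,\dots,x_{n-1}\}+\min\{0,x_1,\dots,x_{n-1}\}.
\]
Since $F$ is odd, the method has no right-left asymmetry. It is efficient for $n=3$ and $n=4$ by Theorem \ref{thm:size}. However, the operation in the proof of Lemma \ref{lem:add} is $a\oplus b=\max\{a,b\}+\frac12\min\{a,b\}$, and
\[
(1\oplus1)\oplus2=\tfrac{11}{4}\ne3=1\oplus(1\oplus2).
\]
So for every $n\ge5$ there is a PCM whose solution is inefficient. For $n=5$, take $a_{ij}=1.1^{\,x_{ij}}$ with
\[
[x_{ij}]=\begin{pmatrix}
0&7&-11&7&0\\
-7&0&-11&14&0\\
11&11&0&-17&0\\
-7&-14&17&0&0\\
0&0&0&0&0
\end{pmatrix},
\qquad
\w=\begin{pmatrix}1\\1\\1\\1\\1.1^{1/6}\end{pmatrix}.
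\]
All entries of $\A$ lie between $1/6$ and $6$. In units of $\log1.1$, the error rows are
\begin{gather*}
(7,-11,7,\tfrac16),\quad(-7,-11,14,\tfrac16),\quad(11,11,-17,\tfrac16),\\
(-7,-14,17,\tfrac16),\quad(-\tfrac16,-\tfrac16,-\tfrac16,-\tfrac16).
\end{gather*}
The value of $F$ is $-5/6$ on each of them, so $\w$ is the solution. The set $\{1,2,3,4\}$ is a positive cut. Indeed, $(1,1,1,1,1)^\top$ reproduces the last row and column of $\A$ exactly and changes no other ratio.
\end{example}

\section{Conclusions and open questions}

The efficient balance rules are exactly the conservation laws. This explains why the eigenvector method is inefficient: its level $\lambda_{\max}-n$ responds to inconsistency, and by Theorem \ref{thm:main} every balance rule with this feature gives a dominated weight vector for some PCM. Changing the function in the equations can remove the inefficiency only by removing the eigenvalue as well. Under the axioms (B) and (N), what remains is the minimization of a convex loss, and inconsistency has to be measured in another way, for example by the minimal loss.

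Simple perturbed matrices play two roles. They cannot reveal whether an error rule is efficient, by Theorem \ref{thm:size}(a). Once a method is known to satisfy (E), (B) and (N), they determine it completely, by Corollary \ref{cor:further}(c).

Our results classify methods. The question of \cite{AB}, for which individual matrices the principal eigenvector is efficient, is a different one and is not settled here. Three further problems remain. The first is to find the analogue of Theorem \ref{thm:size} for rules that depend on the weights. The second is to weaken strict monotonicity and continuity, so that the logarithmic least absolute value and Chebyshev methods are included. The third concerns methods built from several coupled vectors, such as the geometric mean of the right and the inverse left eigenvector \cite{FJmean}. They are not given by equations of the form \eqref{eq:balance}, and we do not know a characterization of the efficient ones.

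\begin{thebibliography}{99}

\bibitem{AB} K. \'Abele-Nagy, S. Boz\'oki. Efficiency analysis of simple perturbed pairwise comparison matrices. \emph{Fundamenta Informaticae} 144 (2016), 279--289.

\bibitem{ABR} K. \'Abele-Nagy, S. Boz\'oki, \"O. Reb\'ak. Efficiency analysis of double perturbed pairwise comparison matrices. \emph{Journal of the Operational Research Society} 69 (2018), 707--713.

\bibitem{Aczel} J. Acz\'el. \emph{Lectures on Functional Equations and Their Applications}. Academic Press, 1966.

\bibitem{Barzilai} J. Barzilai. Deriving weights from pairwise comparison matrices. \emph{Journal of the Operational Research Society} 48 (1997), 1226--1232.

\bibitem{BCC} R. Blanquero, E. Carrizosa, E. Conde. Inferring efficient weights from pairwise comparison matrices. \emph{Mathematical Methods of Operations Research} 64 (2006), 271--284.

\bibitem{Bozoki} S. Boz\'oki. Inefficient weights from pairwise comparison matrices with arbitrarily small inconsistency. \emph{Optimization} 63 (2014), 1893--1901.

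\bibitem{BC} S. Boz\'oki, L. Csat\'o. Theoretical properties of the eigenvector method. arXiv:2603.24274, 2026.

\bibitem{BF} S. Boz\'oki, J. F\"ul\"op. Efficient weight vectors from pairwise comparison matrices. \emph{European Journal of Operational Research} 264 (2018), 419--427.

\bibitem{CS} P. Yu. Chebotarev, E. Shamis. Characterizations of scoring methods for preference aggregation. \emph{Annals of Operations Research} 80 (1998), 299--332.

\bibitem{Csato} L. Csat\'o. A characterization of the Logarithmic Least Squares Method. \emph{European Journal of Operational Research} 276 (2019), 212--216.

\bibitem{Daniels} H. E. Daniels. Round-robin tournament scores. \emph{Biometrika} 56 (1969), 295--299.

\bibitem{FF} R. Fernandes, S. Furtado. Efficiency of the principal eigenvector of some triple perturbed consistent matrices. \emph{European Journal of Operational Research} 298 (2022), 1007--1015.

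\bibitem{FP} R. Fernandes, S. Palheira. Triple perturbed consistent matrix and the efficiency of its principal right eigenvector. \emph{International Journal of Approximate Reasoning} 170 (2024), 109204.

\bibitem{Fichtner} J. Fichtner. On deriving priority vectors from matrices of pairwise comparisons. \emph{Socio-Economic Planning Sciences} 20 (1986), 341--345.

\bibitem{FJcolumns} S. Furtado, C. R. Johnson. Efficiency of any weighted geometric mean of the columns of a reciprocal matrix. \emph{Linear Algebra and its Applications} 680 (2024), 83--92.

\bibitem{FJperron} S. Furtado, C. R. Johnson. Efficiency analysis for the Perron vector of a reciprocal matrix. arXiv:2404.13713, 2024.

\bibitem{FJmean} S. Furtado, C. R. Johnson. Analysis of natural cardinal ranking vectors for pairwise comparisons and the universal efficiency of the Perron geometric mean. arXiv:2408.00454.

\bibitem{Ling} C.-H. Ling. Representation of associative functions. \emph{Publicationes Mathematicae Debrecen} 12 (1965), 189--212.

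\bibitem{Saaty} T. L. Saaty. A scaling method for priorities in hierarchical structures. \emph{Journal of Mathematical Psychology} 15 (1977), 234--281.

\bibitem{Young} H. P. Young. Social choice scoring functions. \emph{SIAM Journal on Applied Mathematics} 28 (1975), 824--838.

\bibitem{Zermelo} E. Zermelo. Die Berechnung der Turnier-Ergebnisse als ein Maximumproblem der Wahrscheinlichkeitsrechnung. \emph{Mathematische Zeitschrift} 29 (1929), 436--460.

\end{thebibliography}
\end{document}
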